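\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf Every Open or Closed Set Is the Set of Stabilising Timescale Ratios of Extra Gradient Methods at Some Strict Saddle Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the generalised extra-gradient (GEG) algorithm at saddle points with a singular Hessian. We ask for which ratios $\tau$ of the two players' step-sizes such a point is stable. For every open or closed set $S\subset(0,\infty)$ we construct a real polynomial, of fixed but large degree and dimension and with a scalar maximising variable, whose only critical point is a strict global saddle point. For all constant step-sizes below an explicit bound, this point is asymptotically stable if $\tau\in S$ and attracts only a set of measure zero if $\tau\notin S$. The same holds for gradient descent ascent. In particular, for one fixed polynomial with rational coefficients, no algorithm decides which integer ratios are stabilising. We also give a positive result for time-varying step-sizes of both signs. Under a single schedule, which depends only on a bound on the Hessian, the asymptotically stable equilibria of GEG are, for every real analytic objective, exactly the strict saddle points that are isolated critical points.
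\end{abstract}

\section{Introduction}
Zero-sum games, robust optimisation and adversarial learning lead to problems of the form
\begin{equation}\label{eq:minmax}
\min_{x\in\R^n}\ \max_{y\in\R^m}\ f(x,y).
\end{equation}
Farzin, Pun, Braun and Shames \cite{farzin} unified several methods for \eqref{eq:minmax} in the \emph{Generalised Extra Gradient} algorithm
\begin{equation}\tag{GEG}\label{geg}
\begin{aligned}
\hat x_k&=x_k-h_{1x}\nabla_xf(x_k,y_k), &\quad x_{k+1}&=x_k-h_{2x}\nabla_xf(\hat x_k,\hat y_k),\\
\hat y_k&=y_k+h_{1y}\nabla_yf(x_k,y_k), & y_{k+1}&=y_k+h_{2y}\nabla_yf(\hat x_k,\hat y_k),
\end{aligned}
\end{equation}
where $h_{1y}=\tau h_{1x}$ and $h_{2y}=\tau h_{2x}$ for a \emph{timescale ratio} $\tau>0$. Special cases are the extra-gradient method \cite{korpelevich}, its two-timescale version \cite{chae}, EG+ \cite{diakonikolas} and, for $h_{1x}=0$, gradient descent ascent (GDA).

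The local theory of these methods compares their stable equilibria with the solutions of \eqref{eq:minmax} \cite{daskalakis,jin}, and $\tau$ is its central parameter. A local minimax point that satisfies the second-order sufficient conditions is stable for GDA once $\tau$ exceeds a finite threshold \cite{jin,fiez}. Extra-gradient methods extend this to some points where $\nabla^2_{yy}f$ is singular \cite{chae,kim}. A saddle point with an invertible Hessian is asymptotically stable for \eqref{geg} with \emph{every} $\tau$, provided that the steps are small and $h_{2x}\le h_{1x}$ \cite[Thm.~4]{farzin}. These results rest on linearisation, and \cite{farzin} draws attention to two gaps. Linearisation is silent when the Hessian is singular, and stable equilibria need not be saddle points. We address both.

Our main result, Theorem~\ref{th:main}, shows that without invertibility the stabilising ratios can form any open or closed subset of $(0,\infty)$; see Table~\ref{tab}. This happens for polynomials of one fixed (large) degree and dimension, with $m=1$, at a strict global saddle point that is the only critical point. For every other ratio the region of attraction has measure zero. The outcome is the same for all $h_{1x}\in[0,1)$ and $h_{2x}\in(0,1)$. So there is in general no threshold for $\tau$, and choosing $\tau$ is an undecidable problem for one fixed objective.

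\begin{table}[ht]
\centering
\begin{tabular}{l|l}
\toprule
Critical point & Stabilising ratios for small steps\\
\midrule
Saddle point, invertible Hessian \cite{farzin} & $(0,\infty)$ \ (GEG with $h_{2x}\le h_{1x}$)\\
Second-order strict local minimax point \cite{jin,fiez} & contains a half-line \ (GDA)\\
Strict saddle point of a polynomial (Theorem~\ref{th:main}) & any open or closed set \ (GEG, GDA)\\
\bottomrule
\end{tabular}
\caption{Dependence of asymptotic stability on the timescale ratio.}\label{tab}
\end{table}

Our second result, Theorem~\ref{th:schedule}, gives an exact correspondence between stable equilibria and strict saddle points when the step-sizes may vary in time and change sign. One schedule, depending only on a bound on the Hessian, works for all real analytic $f$. Its asymptotically stable equilibria are exactly the strict saddle points that are isolated critical points. The schedule is very slow, and no rate is claimed.

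The work closest to Theorem~\ref{th:main} concerns general polynomial vector fields. Korda \cite{korda} proved that their Lyapunov stability is undecidable, and Shevchenko, Liu and Liu \cite{shevchenko} proved the same for asymptotic stability. Lemma~\ref{lem:family} belongs to this line of work. We prove it from scratch because we need real parameters and an alternative between sinks and sources that survives perturbations. Its encoding of integers by sines goes back to Richardson \cite{richardson} and Laczkovich \cite{laczkovich}. The step to min-max problems is Theorem~\ref{th:transfer}. It couples a self-excited oscillation, of a kind familiar in min-max dynamics \cite{hsieh,mourrat}, to a geometric phase as in the theory of swimming \cite{shapere}.

Theorem~\ref{th:schedule} is a min-max counterpart of the theorem of Absil and Kurdyka \cite{absil} on analytic gradient flows. Earlier methods designed to stabilise only saddle points use second derivatives and test second-order conditions \cite{adolphs,mazumdar,gupta}. For local minimax points, \cite{chen} obtains exact limits without nondegeneracy or analyticity through an adaptive grid search. Our schedule runs \eqref{geg} in open loop. One of its phases descends $\|\nabla f\|^2$, as in \cite{mescheder}, and uses negative step-sizes to do so, as in \cite{shugart}.

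\textit{Outline:} Section~\ref{sec:pre} collects definitions and quoted results. Section~\ref{sec:main} contains the analysis, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:conc} concludes. Lemma~\ref{lem:family} is proved in the appendix.

\textit{Notation:} The Euclidean norm is $\|\cdot\|$, the closed ball of radius $\delta$ about the origin is $\B_\delta$, and $\jmath$ is the imaginary unit. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. The letters $c,C$ denote positive constants that may change from line to line.

\section{Preliminaries \& Problem Formulation}\label{sec:pre}
Let $z=(x,y)$, $h_1=h_{1x}$ and $h_2=h_{2x}$. With constant step-sizes, \eqref{geg} is the system
\begin{equation}\label{eq:w}
z^+=w(z)=z+h_2G(\hat z),\qquad \hat z=z+h_1G(z),\qquad G=(-\nabla_xf,\ \tau\nabla_yf).
\end{equation}
A sequence with $z_{k+1}=w(z_k)$ is a \emph{forward orbit} if it is indexed by $k\ge0$ and a \emph{backward orbit} if it is indexed by $k\le0$.

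\begin{definition}
Consider $z_{k+1}=w_k(z_k)$, $k\ge0$. A point $z^\ast$ fixed by every $w_k$ is an equilibrium. It is stable if for each $\varepsilon>0$ there is $\delta>0$ such that $\|z_0-z^\ast\|\le\delta$ implies $\|z_k-z^\ast\|\le\varepsilon$ for all $k$, and it is unstable otherwise. Its region of attraction is $\mathcal R(z^\ast)=\{z_0:z_k\to z^\ast\}$. It is asymptotically stable if it is stable and $\mathcal R(z^\ast)$ is a neighbourhood of $z^\ast$.
\end{definition}

\begin{definition}\label{def:saddle}
A point $(x^\ast,y^\ast)$ is a strict saddle point if $f(x^\ast,y)<f(x^\ast,y^\ast)<f(x,y^\ast)$ for all $x\ne x^\ast$ near $x^\ast$ and all $y\ne y^\ast$ near $y^\ast$. It is a strict global saddle point if this holds for all $x\neq x^\ast$ and $y\neq y^\ast$.
\end{definition}

\begin{definition}
Let $X$ be a polynomial vector field on $\R^d$ with $X(0)=0$, and let $\ell\ge1$. We call $X$ an \emph{$\ell$-source} if, for some $\delta\in(0,1)$, no locally Lipschitz curve $P:[0,\infty)\to\B_\delta\setminus\{0\}$ satisfies
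\begin{equation}\label{eq:incl}
\|\dot P-X(P)\|\le\|P\|^\ell\quad\text{almost everywhere.}
\end{equation}
We call $X$ an \emph{$\ell$-sink} if the same holds for curves defined on $(-\infty,0]$.
\end{definition}

Both properties persist when $\ell$ increases, and replacing $X$ by $-X$ exchanges them. A subset of $\R$ is \emph{effectively open} if it is the union of a recursively enumerable family of open intervals with rational endpoints. We use the following known results.

\begin{proposition}[Davis, Putnam, Robinson, Matiyasevich \cite{matiyasevich}]\label{prop:dprm}
Every recursively enumerable subset of $\Z^3$ is the projection to the first three coordinates of the set of integer zeros of a polynomial with integer coefficients.
\end{proposition}

\begin{proposition}[see \cite{absil,dries}]\label{prop:an}
(a) If $g$ is real analytic near $a$, then $g=g(a)$ at all critical points of $g$ close to $a$.
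(b) If $Z\subset\R^2$ is definable in the structure $\R_{\rm an}$ of restricted analytic functions and meets each vertical line in a finite set, then $\overline Z\setminus Z$ is finite.
(c) A positive function of $\delta>0$ that is definable in $\R_{\rm an}$ exceeds $\delta^N$ for some $N$ and all small $\delta$.
\end{proposition}

The results on constant step-sizes are proved under the following assumption.

\begin{assum}\label{as}
The parameters in \eqref{eq:w} satisfy $\tau>0$, $h_1\in[0,1)$ and $h_2\in(0,1)$.
\end{assum}

The objectives constructed below have $\|\nabla^2f(0)\|=1$. For them, Assumption~\ref{as} covers all parameters allowed in \cite[Thm.~4]{farzin}.

\section{Analysis of generalised extra-gradient at degenerate points}\label{sec:main}
We first construct the objectives and prove seven auxiliary results. The main results follow in Section~\ref{sec:results}.

\subsection{Construction and auxiliary results}\label{sec:aux}
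The first lemma is a discrete form of a classical stability criterion \cite{bhatia}.

\begin{lemma}\label{lem:back}
Let $w$ be continuous with $w(0)=0$, and let $U$ be a closed ball about $0$. If every backward orbit in $U$ has $z_0=0$, then the origin is asymptotically stable.
\end{lemma}

\begin{proof}
For each $\varepsilon>0$ there is $T$ such that every orbit segment $z_0,\dots,z_T$ in $U$ has $\|z_T\|\le\varepsilon$. Otherwise a diagonal argument gives a backward orbit in $U$ with $\|z_0\|\ge\varepsilon$. Let $\varepsilon$ be so small that $\B_\varepsilon\cup w(\B_\varepsilon)\subset U$. An orbit that starts close enough to $0$ spends its first $T$ steps in $\B_\varepsilon$, and by induction all later ones. The first statement, applied with smaller $\varepsilon$, shows that it converges to $0$.
\end{proof}

The next lemma supplies vector fields with a prescribed dependence on a parameter.

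\begin{lemma}\label{lem:family}
There are integers $d,\ell$ and a vector field $X(p;\tau,\alpha)$ on $\R^d$, polynomial in $(p,\tau,\alpha)$ with rational coefficients and zero at $p=0$, with the following property. For every open $S\subset\R$ there is $\alpha\in\R$ such that $X(\cdot;\tau,\alpha)$ is an $\ell$-source for $\tau\in S$ and an $\ell$-sink for $\tau\notin S$. If $S$ is effectively open, then $\alpha$ can be chosen rational.
\end{lemma}

We now turn a family of vector fields into one min-max problem. Let $D\ge1$ and $\ell\ge6$ be integers, and let
\begin{equation}\label{eq:X}
X(p;\tau)=\sum_{j=0}^D\tau^jX_j(p),\qquad X_j(0)=0,
\end{equation}
with polynomial vector fields $X_j$ on $\R^d$. Put
\[
K=2D+2,\qquad J=4D+3,\qquad \nu=\|p\|^{2\ell},\qquad \rho=\nu^K,\qquad \beta=\nu^J.
\]
We will use the identities $J=2K-1=2D+K+1$ repeatedly. Let $a_j=2(D-j)+1$ and $b_j=2j+1$. Let $Y_j=X_j/c_j$, where $c_j$ is the positive rational number
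\[
c_j=\frac1{2\pi}\int_0^{2\pi}\big(a_j\cos^{a_j-1}t\,\sin^{b_j+1}t+b_j\cos^{a_j+1}t\,\sin^{b_j-1}t\big)\,dt .
\]
Define $A(p,s)$ and $B(p,y)$ in $(\R^{d+1})^{D+1}$ through their blocks
\[
A_j=\|p\|^2\nu^js^{a_j}\,(p,\,1),\qquad B_j=\|p\|^2\nu^{D-j}y^{b_j}\,(-Y_j,\,p^\top Y_j),
\]
and let $\phi=A+B$. The vectors $(p,1)$ and $(-Y_j,p^\top Y_j)$ are orthogonal, so the partial derivatives $A_s$ and $B_y$ are orthogonal too. The minimiser controls $x=(p,s,\xi)$ with $s\in\R$, the maximiser controls $y\in\R$, and
\begin{equation}\label{eq:f}
f=f_0+\tfrac12\|\xi-\phi\|^2,\qquad
f_0=\rho sy+\frac{s^{2J+2}-y^{2J+2}}{2J+2}-\frac\beta2(s^2-y^2)+2\beta\nu .
\end{equation}

The idea is as follows. The pair $(s,y)$ oscillates on an ellipse of size about $\sqrt\nu$ and aspect ratio $\sqrt\tau$. The variable $\xi$ follows $\phi$ with a small lag, and the lag pushes $p$. Averaged over a cycle, the push from block $j$ is proportional to $\tau^jX_j(p)$.

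\begin{lemma}\label{lem:saddle}
The origin is a strict global saddle point of \eqref{eq:f} and its only critical point.
\end{lemma}

\begin{proof}
For $p=0$ we have $f=(s^{2J+2}-y^{2J+2})/(2J+2)+\|\xi\|^2/2$, so it remains to consider $p\ne0$. Young's inequality gives $\beta s^2\le s^{2J+2}/(J+1)+\beta\nu$, hence $f(x,0)\ge\frac32\beta\nu>0$.

At a critical point, $\xi=\phi$ and therefore $\nabla f_0=0$. Then $\rho sy=\beta s^2-s^{2J+2}=y^{2J+2}-\beta y^2$. Since $\beta t-t^{J+1}\le\beta\nu$ for $t\ge0$, we get $|\rho sy|\le\beta\nu$ and then $s^2\le2\nu$. But
\begin{equation}\label{eq:gradp}
\nabla_pf_0=\frac{2\ell p}{\|p\|^2}\Big(K\rho sy-\frac J2\beta(s^2-y^2)+2(J+1)\beta\nu\Big),
\end{equation}
and the bracket is at least $(J+2-K)\beta\nu>0$, a contradiction.
\end{proof}

For the next three lemmas, fix parameters satisfying Assumption~\ref{as}. Put $\lambda=1-h_2(1-h_1)\in(0,1)$ and $\lambda'=(1+\lambda)/2$. We work in a small ball $U=\B_\varrho$. Constants may depend on $f$ and on the parameters but not on $\varrho$, and $o(1)$ tends to zero with $\varrho$. We write $\Delta g=g(z^+)-g(z)$ and
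\[
r^2=s^2+y^2,\qquad u=r^2+\nu,\qquad e=\xi-\phi,\qquad e_0=\rho\,(yA_s-\tau sB_y).
\]
With $\phi_p$ the Jacobian of $\phi$ in $p$, the components of $G$ are
\begin{equation}\label{eq:G}
\begin{aligned}
G_s&=-\rho y+\beta s-s^{2J+1}+A_s^\top e, &\qquad G_\xi&=-e,\\
G_y&=\tau(\rho s+\beta y-y^{2J+1}-B_y^\top e), & G_p&=-\nabla_pf_0+\phi_p^\top e .
\end{aligned}
\end{equation}
The definitions give
\begin{equation}\label{eq:bounds}
\begin{gathered}
\phi=O(\|p\|^2u^Dr),\qquad \phi_p=O(\|p\|u^Dr),\qquad A_s,B_y=O(\|p\|^2u^D),\\
e_0=O(\|p\|^2u^{D+K}r),\qquad \nabla_pf_0=O(\rho u/\|p\|)=O(\|p\|u^K).
\end{gathered}
\end{equation}
We say that a displacement has \emph{relative size} $\vartheta$ if it moves $p$ by at most $\vartheta\|p\|$ and $(s,y)$ by at most $\vartheta r$. The bounds \eqref{eq:bounds} hold monomial by monomial. For small $\vartheta$, each of these functions therefore changes by $O(\vartheta)$ times its bound, and its first-order Taylor remainder is $O(\vartheta^2)$ times its bound.

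The map $w$ preserves the subspaces $\{p=0\}$ and $\{(s,y,\xi)=0\}$. Its Jacobian at the origin multiplies $\xi$ by $\lambda$ and fixes the other coordinates. Hence, on $U$,
\begin{equation}\label{eq:basic}
\Delta p=o(\|p\|),\qquad (\Delta s,\Delta y)=o(r+\|e\|),\qquad e^+=\lambda e+o(r+\|e\|).
\end{equation}
In particular, $p$ vanishes at all points of an orbit in $U$ or at none. We call an orbit in $U$ with $p\ne0$ \emph{regular} if it is a backward orbit, or if it is a forward orbit with $\|e\|<r$ at some iterate. A statement about a regular orbit is meant for all $k\le0$ in the first case and for all large $k$ in the second.

\begin{lemma}\label{lem:reduce}
Along a regular orbit, $z^+-z$ has relative size $O(u^K)$, and
\begin{equation}\label{eq:red}
\begin{aligned}
\Delta s&=h_2\big(-\rho y(1-\|A_s\|^2)+\beta s-s^{2J+1}\big)+o(u^Jr),\\
\Delta y&=\tau h_2\big(\rho s(1+\tau\|B_y\|^2)+\beta y-y^{2J+1}\big)+o(u^Jr),\\
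\Delta p&=h_2\big(-\nabla_pf_0+\phi_p^\top e_0\big)+O(\|p\|u^{J+1}).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:basic}, the set $\mathcal K=\{\|e\|\le r\}$ is forward invariant, and in it $r$ and $u$ change by factors $1+o(1)$ per step. Where $\|e\|\ge r$ we have $\|e^+\|\le\lambda'\|e\|$. A backward orbit that is once outside $\mathcal K$ is outside it at all earlier times, and so is unbounded. Thus a regular orbit lies in $\mathcal K$.

Put $\bar e=e-e_0$ and $q=u^{D+K+1}r$. We claim that $\bar e=O(q)$. This is trivial if $r=0$, so let $r>0$. By \eqref{eq:G} and \eqref{eq:bounds},
\begin{align*}
(G_s,G_y)&=\rho(-y,\tau s)+O(u^{K+1}r)+o(\|\bar e\|),\\
G_p&=O\big(\rho u/\|p\|+\|p\|u^J+\|p\|r\|\bar e\|\big).
\end{align*}
Hence the derivative of $\phi$ along $G$ is $-e_0+O(q)+o(\|\bar e\|)$, and $G$ has relative size $O(u^K)+o(\|\bar e\|/r)$. In $\mathcal K$ we have $\bar e=O(r)$. So over such a displacement, the change of $e_0$ and the Taylor remainder of $\phi$ are both $O(q)+o(\|\bar e\|)$. Since $G_\xi=-e_0-\bar e$, we obtain
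\[
\bar e(\hat z)=(1-h_1)\bar e+O(q)+o(\|\bar e\|).
\]
The same estimates then apply to $G(\hat z)$ and give
\[
\bar e^+=\bar e-h_2\bar e(\hat z)+O(q)+o(\|\bar e\|)=\lambda\bar e+O(q)+o(\|\bar e\|).
\]
Thus $t=\|\bar e\|/q$ satisfies $t^+\le\lambda't+C$. This proves the claim for forward orbits. Along a backward orbit, $t_k=O(u_k^{-D-K-1})$ grows at most like $(1+o(1))^{|k|}$. Iterating the inequality from $k=-\infty$ gives $t\le C/(1-\lambda')$, as claimed.

It follows that $\hat z-z$ and $z^+-z$ have relative size $O(u^K)$ and that $\bar e(\hat z)=O(q)$. Insert $e=e_0+O(q)$ into \eqref{eq:G} at $\hat z$ and use $A_s^\top B_y=0$. The term $O(q)$ contributes $O(\|p\|^2u^Jr)$ to $G_s,G_y$ and $O(\|p\|u^{J+1})$ to $G_p$. Replacing $\hat z$ by $z$ in the other terms costs $O(u^{2K}r)$ and $O(\|p\|u^{2K})$, respectively. As $2K=J+1$, this gives \eqref{eq:red}.
\end{proof}

Next we show that the amplitude of the oscillation is tied to $p$.

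\begin{lemma}\label{lem:amp}
Along a regular orbit, $r^2\asymp\nu$.
\end{lemma}

\begin{proof}
Define the energy
\[
E=\tau s^2+y^2+2\tau\int_0^st\|A_s(p,t)\|^2dt-2\tau\int_0^yt\|B_y(p,t)\|^2dt\ \asymp\ r^2 .
\]
We compute $\Delta E$ from \eqref{eq:red}. The terms containing $\rho sy$ cancel up to $O(\|p\|^8u^{K+4D}r^2)$, and $K+4D\ge J$. The change of $p$ contributes $O(\|p\|^3u^{2D}r^2\|\Delta p\|)=O(\|p\|^2u^Jr^2)$. The Taylor remainder is $O(u^{2K}r^2)$. Therefore
\begin{equation}\label{eq:E}
\Delta E=2\tau h_2\big(\beta r^2-s^{2J+2}-y^{2J+2}\big)+o(u^Jr^2).
\end{equation}

Let $\kappa=2\ell K$, and let $\chi$ be a smooth function equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Put
\[
R=\|p\|^2-\kappa s^2\chi(r^2/\|p\|^3)=\|p\|^2(1+o(1)).
\]
If $r^2\le\|p\|^3$, then $u\le2\|p\|^3$ and $\chi=1$ at $z$ and $z^+$. By \eqref{eq:gradp} and \eqref{eq:red}, the leading terms $-2\kappa h_2\rho sy$ of $\Delta\|p\|^2$ and $\kappa\Delta(s^2)$ cancel, which leaves
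\begin{equation}\label{eq:R}
\Delta R=-8\ell(J+1)h_2\beta\nu+O\big(\|p\|^3u^{J-1}r^2+\|p\|^2u^{J+1}\big).
\end{equation}
If $r^2>\|p\|^3$, then $\nu\le u^4$ and so $\rho/\|p\|^2\le\nu^{K-1}\le u^{J+1}$. By \eqref{eq:red}, $\Delta p=o(\|p\|u^J)$ and the step has relative size $O(u^J)$. The term with $\chi$ then changes by $O(\|p\|^3u^J)$. In both cases
\begin{equation}\label{eq:logR}
\Delta\log R=o(u^J).
\end{equation}
This implies $\sum_ku_k^J=\infty$, since otherwise $R$, and with it $u$, would be bounded away from zero.

Let $\theta=E/R^\ell\asymp r^2/\nu$. By \eqref{eq:E} and \eqref{eq:logR}, $\theta$ changes by a factor $1+o(1)$ per step, and there are constants $0<\theta_1<\theta_2$ such that
\[
\Delta\theta\ge c\,\theta u^J\ \text{ if }\theta\le\theta_1,\qquad
\max\{\Delta\log\theta,\ \Delta\log E\}\le-cu^J\ \text{ if }\theta\ge\theta_2 .
\]
So the sets $\{\theta\ge\theta_1/2\}$ and $\{\theta\le2\theta_2\}$ are forward invariant. A regular forward orbit has $\theta>0$, and it enters both sets because $\sum_ku_k^J=\infty$.

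Now consider a backward orbit. If $\theta>2\theta_2$ at some time, this holds at all earlier times, and $E$ is unbounded, which is impossible. If $\theta<\theta_1/2$ at some time, this too holds at all earlier times. Over these times $u\asymp\nu$, and $\Delta\theta\ge c\theta\beta$ gives $\sum\theta_k\beta_k<\infty$. Moreover, \eqref{eq:R} gives $\Delta\log R\le-c\beta\nu+C\theta\beta$. Summing shows first that $R$ is bounded away from zero in the past. Then $\sum\beta_k\nu_k=\infty$, so $R$ is unbounded, which is again impossible.
\end{proof}

Averaging over the oscillation now recovers the vector field \eqref{eq:X}.

\begin{lemma}\label{lem:avg}
If a regular forward (backward) orbit exists, then there is a piecewise linear curve $P$ in $\B_{2\varrho}\setminus\{0\}$, defined on $[0,\infty)$ (on $(-\infty,0]$), that satisfies \eqref{eq:incl} with $X=X(\cdot;\tau)$.
\end{lemma}

\begin{proof}
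Let $V=(\kappa sp/\|p\|^2,\,1)$. By Lemma~\ref{lem:amp}, \eqref{eq:gradp} and \eqref{eq:red},
\[
(\Delta p,\Delta s)=-h_2\rho yV+h_2\big(\phi_p^\top e_0,\ \rho y\|A_s\|^2\big)+\big(O(\beta\nu/\|p\|),\ O(\beta r)\big).
\]
The function $\Pi(p,s)=p\sqrt{1-\kappa s^2/\|p\|^2}$ has zero derivative along $V$. Its partial derivatives are $\Pi_p=I+O(\nu/\|p\|^2)$ and $\Pi_s=-\kappa sp\|p\|^{-2}(1+O(\nu/\|p\|^2))$. Its Taylor remainder over one step is $O(\rho^2\|p\|)=O(\beta\nu\|p\|)$. Hence
\[
\Delta\Pi=h_2\rho\,\Xi+O(\beta\nu/\|p\|),\qquad
\Xi=\phi_p^\top(yA_s-\tau sB_y)-\kappa sy\|A_s\|^2\frac p{\|p\|^2}.
\]
Here $\Xi$ is a sum of terms $g(p)\nu^is^ay^b$ with $2i+a+b=4D+2$ and polynomials $g=O(\|p\|^3)$.

The operator $\mathcal L=-y\partial_s+\tau s\partial_y$ generates the rotation along the ellipses $s=\sigma\cos t$, $y=\sqrt\tau\sigma\sin t$. It acts on the homogeneous polynomials in $(s,y)$ of each degree, and its range consists of those with mean zero over $t$. So $\Xi=\bar\Xi+\mathcal L\Psi$, where $\bar\Xi$ is the mean over $t$ and $\Psi$ is a sum of terms of the same type as $\Xi$. A step differs from $h_2\rho\mathcal L$ by a displacement of relative size $O(\rho\nu/\|p\|^2)$. Since $\rho\nu^{2D+1}=\beta$, we get $\Delta\Psi=h_2\rho\mathcal L\Psi+O(\beta\nu\|p\|)$.

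To find $\bar\Xi$, discard the terms that are odd in $s$ or in $y$. With $A_p,B_p$ the Jacobians in $p$, what remains is $yB_p^\top A_s-\tau sA_p^\top B_y$. The transposed Jacobian of $(p,1)$ maps $(-Y_j,p^\top Y_j)$ to $-Y_j$. As these two vectors are orthogonal for all $p$, the transposed Jacobian of the second maps the first to $Y_j$, and derivatives of the scalar prefactors do not contribute. The remaining terms thus equal
\[
\|p\|^4\nu^D\sum_{j=0}^D\big(a_js^{a_j-1}y^{b_j+1}+\tau b_js^{a_j+1}y^{b_j-1}\big)Y_j .
\]
The $j$th bracket has mean $\sigma^{2D+2}\tau^{j+1}c_j$, where $\sigma^2=s^2+y^2/\tau\asymp\nu$. Therefore $\bar\Xi=\tau\|p\|^4\nu^D\sigma^{2D+2}X(p;\tau)$.

The points $P_k=(\Pi-\Psi)(z_k)$ consequently satisfy $P_k=p_k+O(\|p_k\|^{2\ell-1})$ and
\[
P_{k+1}-P_k=\delta_k\big(X(p_k;\tau)+O(\|p_k\|^{2\ell-5})\big),\qquad 0<\delta_k\asymp\beta_k\|p_k\|^4 .
\]
Join $P_k$ to $P_{k+1}$ linearly in time $\delta_k$. Since $2\ell-5>\ell$, the resulting curve satisfies \eqref{eq:incl} for small $\varrho$. Finally, $\|P_{k+1}-P_k\|\le C\delta_k\|P_k\|$. If $\sum\delta_k$ were finite, then $\|P_k\|$ and hence $\delta_k$ would be bounded away from zero. So the time interval is infinite.
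\end{proof}

The last auxiliary result concerns general analytic objectives and is needed only for Theorem~\ref{th:schedule}.

\begin{lemma}\label{lem:escape}
Let $f$ be real analytic with an isolated critical point at the origin, and suppose that $0$ is not a strict local minimiser of $f(\cdot,0)$. Then there are $\varepsilon,N>0$ such that, for every small $\delta>0$, some $(x,y)\in\B_\delta$ satisfies
\[
\|\nabla_xf(x',y)\|\ge\delta^N\quad\text{whenever }\|x'\|\le\varepsilon\text{ and }f(x',y)\le f(x,y).
\]
\end{lemma}

\begin{proof}
Let $f(0)=0$. For $\|x\|\le\varepsilon$, let $M(x,y)$ be the minimum of $\|\nabla_xf(x',y)\|$ over the indicated $x'$. The function $\delta\mapsto\sup_{\B_\delta}M$ is definable in $\R_{\rm an}$. By Proposition~\ref{prop:an}(c), it suffices to find $\varepsilon$ such that $M>0$ at points arbitrarily close to the origin.

Suppose that $f(\cdot,0)$ takes negative values arbitrarily near $0$. By Proposition~\ref{prop:an}(a), for small $\varepsilon$ all its critical points in $\B_\varepsilon$ have value $0$. So $M(x,0)>0$ whenever $f(x,0)<0$.

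Otherwise $f(\cdot,0)\ge0$ on some $\B_{\varepsilon_0}$, with nonzero roots $x_i\to0$. There $\nabla_xf(x_i,0)=0$, so $\nabla_yf(x_i,0)\ne0$. After passing to a subsequence, there is a signed coordinate vector $v$ such that $g(x)=v^\top\nabla_yf(x,0)$ is negative at every $x_i$. For small $t>0$ put
\[
\psi_t(x)=f(x,tv)/t=f(x,0)/t+g(x)+O(t).
\]
By Proposition~\ref{prop:an}(a), $\psi_t$ has finitely many critical values on $\B_{\varepsilon_0}$. By part (b), these values have finitely many accumulation points as $t\to0$. Choose $c>0$ so that none lies in $[-c,0)$, and $\varepsilon\le\varepsilon_0$ so that $|g|<c/2$ on $\B_\varepsilon$. Fix a large $i$. For small $t$ we have $\psi_t\ge-c$ on $\B_\varepsilon$ and $\psi_t(x_i)\le g(x_i)/2$, while no critical value lies in $[-c,g(x_i)/2]$. Hence $M(x_i,tv)>0$.
\end{proof}

\subsection{Strict saddle points and stabilising step-sizes}\label{sec:results}
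We first show that the saddle point of \eqref{eq:f} inherits the behaviour of the family \eqref{eq:X}.

\begin{theorem}\label{th:transfer}
Let $f$ be given by \eqref{eq:f}, and let Assumption~\ref{as} hold. If $X(\cdot;\tau)$ is an $\ell$-sink, then the origin is asymptotically stable for \eqref{eq:w}. If $X(\cdot;\tau)$ is an $\ell$-source, then the origin is unstable and $\mathcal R(0)$ has measure zero.
\end{theorem}

\begin{proof}
Let $X(\cdot;\tau)$ be an $\ell$-sink and let $U$ be small. By Lemma~\ref{lem:avg}, every backward orbit in $U$ has $p=0$. On this subspace $s$, $y$ and $\xi$ evolve independently, and $\|w(z)\|<\|z\|$ for $z\in U\setminus\{0\}$. By compactness, the only backward orbit in $U$ is the trivial one, and Lemma~\ref{lem:back} applies.

Let $X(\cdot;\tau)$ be an $\ell$-source. By Lemma~\ref{lem:avg}, a forward orbit in $U$ starts either in $\{p=0\}$ or in the closed set $\mathcal Z$ of points whose orbit stays in $U\cap\{\|e\|\ge r\}$. By \eqref{eq:basic}, orbits from $\mathcal Z$ satisfy $\|(s_k,y_k,\xi_k)\|\le C\varrho(\lambda')^k$. Take two such orbits $(z_k)$ and $(\tilde z_k)$, and put
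\[
\mathsf a_k=\|(s_k,y_k)-(\tilde s_k,\tilde y_k)\|,\qquad
\mathsf b_k=\|\xi_k-\tilde\xi_k\|+(\lambda')^k\|p_k-\tilde p_k\|.
\]
The subspace $\{(s,y,\xi)=0\}$ is invariant, so the derivative of $(s^+,y^+,\xi^+)$ in $p$ is $O(\|(s,y,\xi)\|)$. Together with the form of the Jacobian at the origin, this gives
\[
\mathsf a_{k+1}\ge\mathsf a_k-o(\mathsf a_k+\mathsf b_k),\qquad
\mathsf b_{k+1}\le\lambda'\mathsf b_k+o(\mathsf a_k+\mathsf b_k).
\]
If $\mathsf b_0=0$, then by induction $\mathsf b_k\le\mathsf a_k$ and $\mathsf a_k\ge(1-o(1))^k\mathsf a_0$. As $\mathsf a_k=O((\lambda')^k)$, this forces $\mathsf a_0=0$. So $\mathcal Z$ contains at most one point with given $(p,\xi)$, and it has measure zero by Fubini's theorem.

Thus almost every orbit leaves $U$, and the origin is unstable. The Jacobian determinant of $w$ is a polynomial that is nonzero at the origin. Hence $w$ is a local diffeomorphism off a null set, and preimages of null sets are null. The claim follows from $\mathcal R(0)\subset\bigcup_kw^{-k}(\mathcal Z\cup\{p=0\})$.
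\end{proof}

Combining this with Lemma~\ref{lem:family} gives the main result.

\begin{theorem}\label{th:main}
There are integers $n$ and $\bar d$ with the following property. For every set $S\subset(0,\infty)$ that is open or closed in $(0,\infty)$, there is a real polynomial $f:\R^n\times\R\to\R$ of degree at most $\bar d$ such that:
\begin{enumerate}
\item[(i)] the origin is the only critical point of $f$, it is a strict global saddle point, and $\|\nabla^2f(0)\|=1$;
\item[(ii)] under Assumption~\ref{as} with $\tau\in S$, the origin is asymptotically stable for \eqref{eq:w};
\item[(iii)] under Assumption~\ref{as} with $\tau\notin S$, the origin is unstable and $\mathcal R(0)$ has measure zero.
\end{enumerate}
If $S$ or $(0,\infty)\setminus S$ is effectively open, then $f$ can be chosen with rational coefficients.
\end{theorem}

\begin{proof}
If $S$ is closed, apply Lemma~\ref{lem:family} to $(0,\infty)\setminus S$. If $S$ is open, apply it to $S$ and replace $X$ by $-X$. In both cases we obtain a family \eqref{eq:X} that is an $\ell$-sink for $\tau\in S$ and an $\ell$-source for all other $\tau>0$. We may take $\ell\ge6$ and $D\ge1$, and the numbers $d,\ell,D$ and the bound on the degrees of the $X_j$ do not depend on $S$. Lemma~\ref{lem:saddle} and Theorem~\ref{th:transfer} show that \eqref{eq:f} satisfies (i)--(iii). Its coefficients are rational when $\alpha$ is.
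\end{proof}

\begin{corollary}\label{cor}
There are polynomials with rational coefficients that satisfy (i) and for which, under Assumption~\ref{as}, respectively:
\begin{enumerate}
\item[(a)] $\mathcal R(0)$ has measure zero for all parameters;
\item[(b)] the origin is stable if and only if $\tau$ is a prime number;
\item[(c)] for positive integers $\tau$, the origin is stable if and only if the $\tau$th Turing machine halts.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a) take $S=\emptyset$. For (b) take the primes, whose complement is effectively open. For (c) take the union of the intervals $(i-\frac12,i+\frac12)$ over the halting machines $i$.
\end{proof}

\begin{remark}
A smooth cut-off gives these objectives a globally Lipschitz gradient, as assumed in \cite{farzin}, without changing the dynamics near the origin. Consequently, the extension to strict saddle points in \cite[Rem.~3]{farzin} requires ``strict'' to mean $\nabla^2_{xx}f\succ0\succ\nabla^2_{yy}f$. The strict inequalities of Definition~\ref{def:saddle} do not suffice.
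\end{remark}

We now let the four step-sizes in \eqref{geg} depend on $k$ and take arbitrary real values.

\begin{theorem}\label{th:schedule}
For each $L>0$ there is a sequence of step-sizes $(h_{1x},h_{1y},h_{2x},h_{2y})_k\in[-\frac1{4L},\frac1{4L}]^4$ with the following property. Let $f$ be real analytic on $\R^n\times\R^m$, for any $n,m\ge1$, and let $\|\nabla^2f(z^\ast)\|<L$. Then $z^\ast$ is an asymptotically stable equilibrium of \eqref{geg} if and only if it is a strict saddle point and an isolated critical point of $f$.
\end{theorem}

\begin{proof}
By scaling and translation, let $L=1$, $z^\ast=0$ and $f(0)=0$. An \emph{$x$-step} uses the step-sizes $(0,0,\frac14,0)$ and a \emph{$y$-step} uses $(0,0,0,\frac14)$. An \emph{$\epsilon$-pair} uses $(-\epsilon,\epsilon,\epsilon^2,-\epsilon^2)$ and then $(0,0,-\epsilon^2,\epsilon^2)$. The schedule consists of epochs $j=4,5,\dots$. Epoch $j$ begins with $j^4$ pairs with $\epsilon=1/j$. Let $k_j$ be the total number of iterations up to the end of these pairs. The epoch ends with $2^{k_j^2}$ steps, which are $x$-steps for even $j$ and $y$-steps for odd $j$.

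The equilibria are the critical points, so let $\nabla f(0)=0$. Choose $U=\B_\varrho$ with $\|\nabla^2f\|\le1$ on $\B_{2\varrho}$. From a point of $U$, an $x$-step lowers $f$ by at least $\|\nabla_xf\|^2/8$.

\emph{Sufficiency.} Let the origin be a strict saddle point and an isolated critical point, and put $W=\|\nabla f\|^2/2$. By Proposition~\ref{prop:an}(a), after shrinking $U$, both $W$ and $\nabla W$ vanish in $U$ only at $0$. The sets $V_a=\{z\in U:W(z)\le a\}$ form a basis of neighbourhoods of $0$. Uniformly on $U$, an $\epsilon$-pair maps $z$ to $z-\epsilon^3\nabla W(z)+O(\epsilon^4)$, so it changes $W$ by $-\epsilon^3\|\nabla W\|^2+O(\epsilon^4)$. Let $0<b\le a$ be small. For large $j$, a pair lowers $W$ by at least $c\epsilon^3$ on $V_a\setminus V_{b/2}$ and maps $V_{b/2}$ into $V_b$. Since $j^4\epsilon^3\to\infty$, we obtain:
\begin{itemize}
\item[(A)] For large $j$, the pairs of epoch $j$ map $V_a$ into $V_b$, with all intermediate iterates in $V_{2a}$.
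\end{itemize}
Next, for small $\delta$ the function $f(\cdot,0)$ has a positive minimum on the shell $\delta\le\|x\|\le2\delta$. If $(x,y)$ is close enough to $0$, then $f(\cdot,y)>f(x,y)$ on this shell. The $x$-steps from $(x,y)$ do not increase $f$ and are too short to jump over the shell, so they keep $\|x\|<\delta$. The same argument applies to $y$-steps, and gives:
\begin{itemize}
\item[(B)] For each $a>0$ there is $b\in(0,a]$ such that any number of $x$-steps, or any number of $y$-steps, started in $V_b$ stays in $V_a$.
\end{itemize}
By (A) and (B), for each small $a$ all late epochs map $V_a$ into itself, with iterates in $V_{2a}$. The finitely many earlier maps are continuous, so the origin is stable. For any $a'<a$, (A) and (B) also show that all late epochs map $V_a$ into $V_{a'}$. Hence orbits that start near the origin converge to it.

\emph{Necessity.} An asymptotically stable equilibrium is an isolated critical point. Suppose that $0$ is not a strict local minimiser of $f(\cdot,0)$; the case of $y$ is symmetric. Take $\varepsilon\le\varrho/2$ and $N$ from Lemma~\ref{lem:escape}. For large even $j$, let $(x,y)$ be the point that it provides for $\delta=4^{-k_j}$.

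On $U$, every iteration differs from the identity by a $\frac12$-Lipschitz map that vanishes at $0$. By the contraction principle, it maps $\B_t$ onto a superset of $\B_{t/2}$ for $t\le\varrho$. So $z_{k_j}=(x,y)$ for some $z_0$ with $\|z_0\|\le2^{-k_j}$. Each of the following $x$-steps lowers $f$ by at least $4^{-2Nk_j}/8$ as long as $\|x_k\|\le\varepsilon$. Since $2^{k_j^2}4^{-2Nk_j}\to\infty$, the orbit reaches $\|x_k\|>\varepsilon$ for large $j$. The origin is therefore unstable, a contradiction.
\end{proof}

\begin{remark}
The schedule stabilises all the saddle points of Theorem~\ref{th:main} when $L>1$. It is not meant as a practical rule, because its epochs grow extremely fast. Also, the points that it rejects may still attract a set of positive measure.
\end{remark}

\section{Illustrative examples}\label{sec:ex}
The dimension in Theorem~\ref{th:main} is large only because of Lemma~\ref{lem:family}. We give a small instance of Theorem~\ref{th:transfer} and then illustrate Theorem~\ref{th:schedule}.

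\subsection{A saddle point destabilised by timescale separation}
Take $d=D=1$, $\ell=6$ and $X(p;\tau)=(\tau-2)p$. This is an $\ell$-sink for $\tau<2$ and an $\ell$-source for $\tau>2$. Here $c_0=c_1=\frac34$, and with $\xi_0,\xi_1\in\R^2$ the objective \eqref{eq:f} reads
\begin{align*}
f={}&p^{48}sy+\tfrac1{16}(s^{16}-y^{16})-\tfrac12p^{84}(s^2-y^2)+2p^{96}\\
&+\tfrac12\big\|\xi_0-p^2s^3(p,1)-\tfrac83p^{15}y(1,-p)\big\|^2
+\tfrac12\big\|\xi_1-p^{14}s(p,1)+\tfrac43p^3y^3(1,-p)\big\|^2 .
\end{align*}
Under Assumption~\ref{as}, its saddle point is asymptotically stable for $\tau<2$. For $\tau>2$, almost no orbit converges to it. Speeding up the maximiser, which is the remedy in \cite{jin,fiez,chae}, destroys convergence here.

\subsection{Three objectives with the same Hessian}
Consider $f(x,y)=xy+a(x^4-y^4)$ with $a\in\{1,0,-1\}$. The origin is a strict saddle point for $a=1$, a non-strict one for $a=0$, and not a saddle point for $a=-1$. The Jacobian of \eqref{eq:w} at the origin does not depend on $a$. With the constant step-sizes of \cite[Thm.~4]{farzin}, the origin is therefore asymptotically stable in all three cases. With the schedule of Theorem~\ref{th:schedule} and $L>1$, it is asymptotically stable only for $a=1$.

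\section{Conclusions and Future Works}\label{sec:conc}
At a strict saddle point of a polynomial, the timescale ratios that stabilise \eqref{geg} with small constant step-sizes can form any open or closed set. In contrast, one schedule with signed steps, given a bound on the Hessian, stabilises exactly the isolated critical points of an analytic objective that are strict saddle points. Our polynomials are not concave in $y$, and we do not know which sets of ratios occur for nonconvex-concave problems. We also do not know whether some schedule can stabilise the non-strict saddle points as well, while rejecting all other isolated critical points.

\appendix
\section{Proof of Lemma~\ref{lem:family}}
The notation here is independent of Section~\ref{sec:aux}. Write $\omega=(\tau,\alpha)$. Implied constants and the meaning of ``large $R$'' may depend on $\omega$, but exponents do not.

\subsection{Coding open sets by zeros of a function}
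Let $I_1,I_2,\dots$ be a computable list of the open intervals with rational endpoints. Let $S_1,S_2,\dots$ be a standard enumeration of the effectively open sets. Put
\[
V_i=\{\alpha\in(-1,1):\operatorname{dist}(4^{i-1}\alpha,\Z)>\tfrac14\},\qquad
\mathcal O=\bigcup_{i\ge1}\big(I_i\times V_i\big)\cup\big(S_i\times(i,i+1)\big).
\]
For open $S$, the number $\alpha=\sum_{I_i\subset S}2\cdot4^{-i}$ lies in $V_i$ exactly when $I_i\subset S$. Hence $\{\tau:(\tau,\alpha)\in\mathcal O\}=S$. For $S=S_i$ the same holds with $\alpha=i+\frac12$. It therefore suffices to construct a field that is an $\ell$-source for $\omega\in\mathcal O$ and an $\ell$-sink for $\omega\notin\mathcal O$.

The set $\mathcal O$ is the union of a recursively enumerable family of open rational rectangles. Consider the triples $(n_1,n_2,n_3)\in\Z^3$ with $n_1\ge1$ for which the disc $\{\omega':\|n_1\omega'-(n_2,n_3)\|\le2\}$ lies in one of these rectangles. They form a recursively enumerable set. Let $Q(n_1,\dots,n_g)$ represent it as in Proposition~\ref{prop:dprm}, and let $\tilde Q(u_0,\dots,u_g)$ be the homogenisation of $Q$. For $u,\sigma\in\R^{g+3}$, indexed from $0$, define
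\begin{align*}
T(u,\sigma)={}&\sum_{l=0}^g\sigma_l^2+\tilde Q(u_0,\dots,u_g)^2+\big((u_0-3)^2+u_{g+1}^2-1\big)^2\\
&+\big(\|u_1\omega-(u_2,u_3)\|^2+u_{g+2}^2-u_0^2\big)^2 .
\end{align*}
Let $F(u)=T(u,\sin u)$, with the sine taken componentwise, and let $A=2\deg Q+2$. Then:
\begin{itemize}
\item[(Y)] if $\omega\in\mathcal O$, the function $F$ has a zero;
\item[(N)] if $\omega\notin\mathcal O$ and $R$ is large, then $F\ge R^{-A}$ on $[-R,R]^{g+3}$.
\end{itemize}
For (Y), take $n_1$ large and let $(n_2,n_3)$ be a lattice point nearest to $n_1\omega$. This triple extends to a zero $n$ of $Q$. Put $u_0=\pi$ and $u_l=\pi n_l$ for $1\le l\le g$, and solve for $u_{g+1},u_{g+2}$.

For (N), suppose that $F(u)<\epsilon^2$ with $\epsilon=R^{-A/2}$. Then $u_0=\pi+O(\epsilon)$ and $u_l=\pi n_l+O(\epsilon)$ for some integers $n_1,\dots,n_g$. It follows that $Q(n)=O(1/R)$, so $Q(n)=0$. Also $\|n_1\omega-(n_2,n_3)\|\le1+O(\epsilon)\le2$. This gives $\omega\in\mathcal O$, a contradiction.

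From now on, index the coordinates of $u$ and $\sigma$ by $1,\dots,q$, where $q=g+3$.

\subsection{A rational vector field}
Let $B=A+3$ and $M=(q+1)B+1$. Two large integers $H$ and $N$ will be chosen below, in this order. For $p\in\mathbb C^{4q}=\R^{8q}$ with $0<\|p\|\le1$, put
\[
v=p/\|p\|,\qquad R=\|p\|^{-2},\qquad \mu=R^{-N}.
\]
Most of the time one coordinate $v_j$ will dominate and act as a clock, while $2q$ others evaluate $F$ along a curve that sweeps $[-R,R]^q$. For $1\le l\le2q$, let $\iota(j,l)=l+2q$ if $j\le2q$, and $\iota(j,l)=l$ if $j>2q$. Put
\[
\zeta_{lj}=\frac{v_{\iota(j,l)}\bar v_j}\mu,\qquad \eta_{lj}=\frac{2\zeta_{lj}}{1+|\zeta_{lj}|^2}.
\]
The map $\zeta\mapsto\eta$ is Lipschitz, is bounded by $1$, and is the identity on the unit circle. For $l\le q$ set
\[
\Omega_{\iota(j,l),j}=R^{lB},\qquad \Omega_{\iota(j,q+l),j}=R^{lB+1}\,\Re\eta_{lj},
\]
and let all other $\Omega_{ij}$ be zero. Thus $\Omega_{jj}=0$ and $|\Omega_{ij}|\le R^M$. Further, let
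\begin{gather*}
T_j=T\big((R\,\Im\eta_{lj})_{l\le q},\ (\Im\eta_{q+l,j})_{l\le q}\big),\\
a_j=(1+R^{A+1}T_j)^{-M-1}-R^{-M},\qquad
\Gamma_j=\frac{R^{H+1}}{1+R^{2H}(\Im v_j)^2}.
\end{gather*}
Let $\Omega_i$, $a$ and $\Gamma$ be the averages over $j$ of $\Omega_{ij}$, $a_j$ and $\Gamma_j$ with weights $|v_j|^2$. For large $R$ we have $|a|\le1$ and $R^{-H}\le\Gamma\le R^{H+1}$. Define
\[
Z_i(p)=\jmath(1+\Omega_i)p_i+\Gamma\sum_j\operatorname{sgn}(i-j)\big(|v_j|^2p_i-\mu p_j\big)+\mu^4a\,p_i .
\]

Consider a curve near the origin with $\|\dot p-Z(p)\|\le\mu^6\|p\|$. The first two terms of $Z$ preserve $\|p\|$, so
\begin{align}
\tfrac d{dt}\log\|p\|&=\mu^4a+O(\mu^6),\label{eq:rad}\\
\dot v_i&=\jmath(1+\Omega_i)v_i+\Gamma\sum_j\operatorname{sgn}(i-j)\big(|v_j|^2v_i-\mu v_j\big)+O(\mu^6).\label{eq:v}
\end{align}
A \emph{window} is a time interval of length $\mu^{-2}$, with $\mu$ evaluated at one of its ends. On a window, $R$ and $\mu$ are constant up to factors $1+O(\mu^2)$. We will show that, for large $R$,
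\begin{equation}\label{eq:mean}
\text{the mean of $a$ over a window is }\ \ge\tfrac12R^{-M}\text{ if }\omega\in\mathcal O,\quad\text{and }\le-\tfrac12R^{-M}\text{ if }\omega\notin\mathcal O.
\end{equation}

\subsection{One coordinate dominates most of the time}
Let $\Lambda=\sum_ii|v_i|^2$ and $\Theta=\sum_{i\ne j}|v_i|^2|v_j|^2$. By \eqref{eq:v},
\[
\dot\Lambda=\Gamma\sum_{i,j}|i-j|\big(|v_i|^2|v_j|^2-\mu\Re(\bar v_iv_j)\big)+O(\mu^6)\ge\tfrac12\Gamma\Theta-O(R^{H+1}\mu^2).
\]
As $\Lambda$ is bounded, the integral of $\Theta$ over a window is $O(R^{2H+1})$. Also $\dot\Theta=O(R^{H+1})$, since the terms with $\jmath$ do not affect $|v_i|$.

Cut the window into blocks of length between $R^{M+1}$ and $2R^{M+1}$. Call a block \emph{good} if $\Theta\le\mu^{1/2}$ throughout it. Any other block contributes at least a constant times $\mu R^{-H-1}$ to the integral of $\Theta$. Such blocks thus fill a fraction $O(\mu R^{3H+M+3})$ of the window, which is $O(R^{-M-1})$ for large $N$.

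Since $\Theta\ge1-\max_i|v_i|^2$, each good block has one fixed index $j$ with $v_i=O(\mu^{1/4})$ for all $i\ne j$. Then \eqref{eq:v} gives $\dot v_j=\jmath v_j+O(R^C\mu^{1/4})$, where the exponent $C$ depends on $M$ and $H$ but not on $N$. After a shift of time, and with a larger $C$, we have $v_j=e^{\jmath t}+O(R^C\mu^{1/4})$ on the whole block. Freezing $R$ in the coefficients causes errors of the same type. We choose $N$ so large that all errors of this type are $O(R^{-H})$. For $i=\iota(j,l)$, the variable $\zeta=\zeta_{lj}$ then satisfies
\begin{equation}\label{eq:zeta}
\dot\zeta=\jmath\Omega_{ij}\zeta+\operatorname{sgn}(i-j)\,\gamma(t)(\zeta-1)+O(R^{-H})(1+|\zeta|),\qquad
\gamma(t)=\frac{R^{H+1}}{1+R^{2H}\sin^2t}.
\end{equation}

\subsection{The mean of $a$}
Up to a fraction $O(R^{-M-1})$, a good block consists of intervals between consecutive multiples of $\pi$. Suppose first that $j>2q$, so that the sign in \eqref{eq:zeta} is negative. Shift one such interval to $[0,\pi]$. For $l\le q$ put
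\[
u_l(t)=R\sin(R^{lB}t),\qquad \zeta^\ast_l(t)=e^{\jmath R^{lB}t},\qquad \zeta^\ast_{q+l}(t)=e^{\jmath u_l(t)}.
\]
Each $\zeta^\ast$ satisfies $\zeta^\ast(0)=1$ and $\dot\zeta^\ast=\jmath\Omega^\ast\zeta^\ast$ with a real $\Omega^\ast$ bounded by $R^M$. By \eqref{eq:zeta}, the error $\mathsf e=|\zeta-\zeta^\ast|$ satisfies
\[
\dot{\mathsf e}\le-\gamma\mathsf e+|\Omega_{ij}-\Omega^\ast|+R^Mt\gamma+O(R^{-H})(1+\mathsf e),\qquad \mathsf e(0)=O(\mu^{-1}).
\]
With $t_0=R^{-H}$ and $t_1=\pi-R^{-M-1}$ we have
\[
\int_0^{t_0}\gamma\,dt\ge R/2,\qquad \int_0^{t_1}t\gamma\,dt=O(R^{M+2-H}).
\]
So the initial error is damped by a factor $O(e^{-R/2})$ by time $t_0$. For $l\le q$ we have $\Omega_{ij}=\Omega^\ast$, and Gronwall's inequality gives $\mathsf e=O(R^{2M+2-H})$ on $[t_0,t_1]$. For $l>q$ this bound yields $\int_0^{t_1}|\Omega_{ij}-\Omega^\ast|\,dt=O(R^{3M+2-H})$, and therefore $\mathsf e=O(R^{3M+2-H})$ on $[t_0,t_1]$. As $T$ is a polynomial evaluated at arguments of size at most $R$, we can fix $H>3M+2$ so that
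\[
|T_j-F(u(t))|\le R^{-A-2}\qquad\text{on }[t_0,t_1].
\]

If $\omega\notin\mathcal O$, then (N) gives $a_j\le(R/2)^{-M-1}-R^{-M}$ on $[t_0,t_1]$. The mean of $a_j$ over $[0,\pi]$ is then $-R^{-M}+O(R^{-M-1})$.

If $\omega\in\mathcal O$, let $u^\ast$ be a zero of $F$. Starting from $s_0=\frac32$, choose $s_l$ within $2\pi R^{-lB}$ of $s_{l-1}$ so that $u_l(s_l)=u_l^\ast$, for $l=1,\dots,q$. For $|t-s_q|\le R^{-(q+1)B}=R^{1-M}$ we have $|t-s_l|=O(R^{-(l+1)B})$ for every $l$. Hence $u(t)=u^\ast+O(R^{-A-2})$ and $R^{A+1}T_j=O(1/R)$. So the first term of $a_j$ exceeds $\frac12$ on an interval of length $2R^{1-M}$, and the mean of $a_j$ over $[0,\pi]$ is at least $R^{-M}$.

If $j\le2q$, the sign in \eqref{eq:zeta} is positive. Shift the interval to $[-\pi,0]$ and integrate backwards from $t=0$, with the same $\zeta^\ast$ and with $s_0=-\frac32$. The estimates are identical. Finally, $a=a_j+O(\mu^{1/2})$ on a good block, and the discarded times form a fraction $O(R^{-M-1})$ of the window. This proves \eqref{eq:mean}.

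\subsection{Conclusion of the proof}
By \eqref{eq:rad} and \eqref{eq:mean}, $\log\|p\|$ changes by at least $\frac14\mu^2R^{-M}$ over each window. It increases if $\omega\in\mathcal O$ and decreases otherwise. This lower bound grows with $\|p\|$. So if $\omega\in\mathcal O$, no curve of the kind considered stays in a small punctured ball for all positive times. If $\omega\notin\mathcal O$, none does so for all negative times.

It remains to clear denominators. Consider the rational functions of $(\Re p,\Im p,\omega)$ over $\mathbb Q$ that have a denominator bounded below by a power of $\|p\|$ for $0<\|p\|\le1$. This class contains $R$, $|v_j|^2$, $(\Im v_j)^2$ and the real and imaginary parts of $\zeta_{lj}$. It is closed under sums, products and $h\mapsto1/(1+h)$ for $h\ge0$. It therefore contains the components of $Z$. So there are an integer $\ell_0$ and a polynomial $\mathsf d(p,\omega)\ge\|p\|^{\ell_0}$ such that $X=\mathsf dZ$ is a polynomial with rational coefficients that vanishes at $p=0$.

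Let $\ell=\ell_0+12N+1$. After the change of time $dt'=\mathsf d\,dt$, a solution of \eqref{eq:incl} satisfies $\|dP/dt'-Z(P)\|\le\mu^6\|P\|$. An infinite time interval remains infinite. Indeed, on a finite range of $t'$, \eqref{eq:rad} keeps $\|P\|$, and hence $\mathsf d$, away from zero. Thus $X$ is an $\ell$-source for $\omega\in\mathcal O$ and an $\ell$-sink for $\omega\notin\mathcal O$. \qed

\end{document}
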